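\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,times}
\usepackage{algorithmicx,algpseudocode}
\usepackage[ruled]{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\providecommand{\qed}{\hfill$\square$}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pf}{\noindent{\em Proof:} }

\begin{document}

\title{The Limits of CQI-Monotone Spectrum Auctions in HetNets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HetNet auction of Zhang, Li and Wu trusts channel quality (CQI) reports, on the ground that a user who understates its channel only loses throughput. Whether this is true depends on the allocation rule. We call a rule CQI-monotone if it is, and ask how much welfare such a rule can guarantee when transmission rates follow the reports. With arbitrary rates and a growing number of sub-bands, no deterministic CQI-monotone rule, and no lottery over such rules, guarantees more than $1-1/e+o(1)$ of the optimum. Our main result is that a deterministic auction reaches this limit. For any fixed number of equal sub-bands and any fixed bound on the publicly known demands, we construct a polynomial-time, truthful, CQI-monotone auction with ratio $1-1/e-\epsilon$, provided that there are sufficiently many resource blocks. The bids and the number of bidders are arbitrary. We also show that deterministic truthful auctions that charge critical prices, the payment rule of the original design, have optimal worst-case ratio $\Theta(1/\sqrt n)$ for $n$ bidders.
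\end{abstract}

\section{Introduction}

In an LTE-Advanced heterogeneous network (HetNet), user equipments (UEs) and in-band relay nodes (RNs) compete for the resource blocks (RBs) of one donor {\em eNodeB}. The data that an RB carries depends on its sub-band and on its receiver. The base station learns these rates from the Channel Quality Indicator (CQI) reports of the very devices that it schedules.

Zhang, Li and Wu \cite{zlw} allocate RBs by auction. For identical RBs they prove a welfare ratio that tends to $1/e$ as the supply grows. For their {\em extended HetNet model}, in which rates differ, they give a greedy rule with critical-price payments. It reaches about $95\%$ of the optimum in simulation, and comes with no worst-case bound.

Their design takes CQI reports to be honest. The justification is that a high report makes decoding fail, while a low report reduces throughput. The second statement is a requirement on the scheduler. A welfare-maximizing scheduler sends flexible users to their second-best sub-bands, so a user can gain throughput by hiding its second-best sub-band. We call a rule {\em CQI-monotone} if no understatement ever raises throughput. The greedy rule of \cite{zlw} has this property, but its ratio can be as low as $1/m$, where $m$ is the largest demand. How far can it be improved without losing the property on which its use of CQI rests?

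We answer this question in the regime emphasized in \cite{zlw}, where the number $N$ of RBs is far larger than any demand. Let the spectrum consist of $q$ equal sub-bands.

\begin{itemize}
\item With arbitrary rates, deterministic CQI-monotone rules have ratio at most $1-1/e+o(1)$ as $q$ grows, whatever their running time and payments (Theorem~\ref{thm:lower}).
\item For fixed $q$, $m$ and $\epsilon$, and all sufficiently large $N$, a deterministic polynomial-time auction is CQI-monotone, truthful, and has ratio $1-1/e-\epsilon$ on every input (Theorems~\ref{thm:ratio} and~\ref{thm:auction}).
\item The payment rule of \cite{zlw} has to be replaced. A deterministic truthful critical-price auction has ratio at most $1/\sqrt q$. In terms of the number $n$ of bidders, with $q$ unrestricted, the best ratio lies between $1/(2\sqrt n+1)$ and $1/\sqrt n$ (Theorem~\ref{thm:critical}).
\end{itemize}

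The second item is the main contribution. With one RB per sub-band, deterministic rules cannot exceed $1/2$ \cite{dg}, and the ratio $1-1/e$ in related matching problems is obtained from random priorities. Fixing the priorities in advance lets the input align itself with them. We instead compute each bidder's ``random'' seed from the reports of the {\em other} bidders, in such a way that the seeds are evenly spread on every input.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:limits} proves the two limits, and Sec.~\ref{sec:auction} constructs the auction. Sec.~\ref{sec:eval} evaluates the bounds numerically, and Sec.~\ref{sec:conclusion} concludes.

\section{Background \& Related Work}
\label{sec:related}

\subsection{Background of the HetNet Auction}

\noindent{\bf Allocation.}
Algorithm 3 of \cite{zlw} repeatedly serves the bidder whose best available bundle has the highest value, until the demand served passes a threshold. With ties broken by index, it is CQI-monotone: a bidder with a higher report is served no later, and so chooses from a superset of the RBs. To see its weakness, take a flat channel, $N$ bidders with demand $1$ and value $1$, and $N$ bidders with demand $m$ and total value slightly above $1$. Only the latter are served, so the ratio is at most $1/m$.

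\noindent{\bf Payments.}
A winner pays its critical bid. This is truthful when all winning bids bring the same throughput, which is not so in the extended model. Take two unit-demand UEs, one RB of rate $2$ and many RBs of rate $1$. Both UEs always win and pay nothing, and the lower bidder gains by outbidding the other. Thus the second auction of \cite{zlw} is not truthful as stated. Theorem~\ref{thm:critical} bounds what can be recovered by changing only its allocation rule.

\subsection{Related Work}

CQI-monotonicity is a form of truthfulness without money. Dughmi and Ghosh \cite{dg} study weighted matching in which agents can hide edges, and prove that the best deterministic ratio is $1/2$. Fotakis, Krysta and Ventre \cite{fkv} study bundles whose values cannot be overstated. They obtain a deterministic ratio of $1/(m+1)$ for bundles of size $m$, and an $O(bq^{1/b})$-approximation for $q$ goods with $b$ copies each. They also show that lotteries over deterministic rules cannot exceed $4/5$. Our auction uses their form of rule, in which a bidder receives its most valuable bundle among those that pass a threshold. We know of no earlier deterministic rule that exceeds $1/2$ for a general number of goods, even with unit demands and large supply.

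For house allocation with ordinal preferences, Krysta {\em et al.} \cite{kmrz} obtain $1-1/e$ of the maximum matching size by a randomized mechanism. Bogomolnaia and Moulin \cite{bm} prove that $1-1/e$ is a ceiling under envy-freeness, and Noda \cite{noda} does so under robustness to truncated preferences. Theorem~\ref{thm:lower} is a cardinal counterpart of these results and uses the triangular instance of Karp {\em et al.} \cite{kvv}. We claim no novelty for that instance. Its role is to show that our auction is optimal.

The construction borrows several ideas. The price shading is the distribution used by Syrgkanis and Tardos \cite{st} to analyze first-price auctions. Prices are found by projected gradient steps \cite{zink}, and are stabilized by the consensus rounding of Goldberg and Hartline \cite{gh}. Aggarwal {\em et al.} \cite{afghis} introduced hat guessing to derandomize digital-goods auctions, and Ben-Zwi {\em et al.} \cite{bnw} used the Lov\'asz Local Lemma for that purpose. Those auctions have one-dimensional bids and unlimited supply. Here the reports are unbounded real vectors, and the supply constraints must hold on every input.

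\section{System Model}
\label{sec:model}

\subsection{Extended HetNet Model}

The $N$ RBs of a time slot form $q$ sub-bands of $S=N/q$ RBs each. The set $\mathcal B$ of $n$ bidders consists of RNs and UEs. As in \cite{zlw}, bidder $i$ has a known demand $r_i\in\{1,\dots,m\}$. It reports a price $v_i\ge0$ per unit of data and a vector $\bm c_i\in\mathbb R^q_{\ge0}$. Here $c_{is}$ is the data per RB that corresponds to its CQI on sub-band $s$.

A {\em bundle} is a vector $a\in\mathbb Z_{\ge0}^q$ that counts RBs per sub-band, and $|a|=\sum_s a_s$. An allocation $(a_i)$ is feasible if
\begin{itemize}
\item $|a_i|\in\{0,r_i\}$ for every $i$;
\item the {\em load} $\sum_i a_{is}$ of every sub-band is at most $S$;
\item the unallocated RBs, which are reserved for intra-RN communication, number at least the demand of any winning RN.
\end{itemize}
The base station transmits at the reported rates. So bidder $i$ has throughput $\tau_i=\bm c_i\cdot a_i$, and the social welfare is $\sum_i v_i\tau_i$. Its maximum is $\OPT$. A rule has {\em ratio} $\alpha$ if its (expected) welfare is at least $\alpha\OPT$ on every input.

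\subsection{Incentive Requirements}

Following \cite{zlw}, we assume that a bidder cannot overstate its rates. A deterministic rule is {\em CQI-monotone} if $\tau_i$ is non-decreasing in each coordinate of $\bm c_i$, with all other reports fixed. An auction is {\em truthful} if bidding the true $v_i$ maximizes value minus payment. It is {\em individually rational} if this utility is non-negative.

CQI-monotonicity concerns the allocation alone. It protects the reports of a device that cares about throughput, whatever the bill. It is a stronger demand than making understatement unprofitable through CQI-dependent payments, which the VCG auction achieves at full welfare.

A {\em critical-price auction} is a deterministic auction in which bidder $i$ wins above, and loses below, a threshold $v_i^*$ that does not depend on $v_i$. A winner pays $v_i^*$ per unit of data.

\section{Limits of Auction Design for Extended HetNet}
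\label{sec:limits}

The first limit needs no relays, no differences in bids and no complexity assumption.

\begin{theorem}
\label{thm:lower}
Suppose that the possible rates include $0<c_1<\dots<c_q$. Let $C=\sum_s c_s$, let $1\le k\le q$, and let $C>2qc_q/\sqrt N$. Every lottery over deterministic CQI-monotone rules has ratio at most
\begin{equation}
\label{eq:lower}
\frac{C-kc_1\sum_{s=k+1}^q 1/s}{C-2qc_q/\sqrt N},
\end{equation}
even if all bidders are UEs with $r_i=v_i=1$. If arbitrary rates are allowed, the ratio is at most $1-1/e+o(1)$ as $q\to\infty$.
\end{theorem}

\pf
Take $N$ bidders with independent uniform types in $\{1,\dots,q\}$. Type $j$ has rate $c_s$ on each sub-band $s\ge j$, and rate $0$ on the others. It suffices to bound the expected welfare of a deterministic rule against $E[\OPT]$.

Give sub-band $s$ the weight $\lambda_s=c_1\min\{1,k/s\}$. The weights are non-increasing, and $\lambda_s\le c_s$. Credit each bidder that has positive throughput with the weight of its sub-band.

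Fix a bidder and the types of the others. If some type gives it positive throughput, let $j$ be the largest one. Type $j$ receives at least $c_j$. Every smaller type has a larger rate vector, so it also receives at least $c_j$, and is therefore served in a sub-band $s\ge j$. Larger types earn no credit. Hence the bidder's expected credit is at most $(j/q)\lambda_j\le kc_1/q$.

Let $n_s\le S$ count the bidders served at a positive rate in sub-band $s$. We have shown $E[\sum_s\lambda_sn_s]\le Skc_1$, so
\begin{align*}
E\Big[\sum_s c_sn_s\Big]&\le Skc_1+S\sum_s(c_s-\lambda_s)\\
&=S\Big(C-kc_1\sum_{s>k}\frac1s\Big).
\end{align*}

Now let $X_j$ count the bidders of type at least $j$, and let $\Delta=\max_j|X_j-(q-j+1)S|$. By the deficiency form of Hall's theorem, all but at most $\Delta$ RBs can be used at a positive rate. So $\OPT\ge SC-c_q\Delta$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that $\Pr[\Delta>x]\le2e^{-2x^2/N}$, which gives $E[\Delta]\le2\sqrt N$. This proves (\ref{eq:lower}).

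For the last claim, let all $c_s$ tend to $1$, take $k=\lfloor q/e\rfloor$, and note that $N\ge q$. \qed

The second limit concerns the payment rule. It holds even when all rates are public.

\begin{theorem}
\label{thm:critical}
Allow arbitrary rates. For every $q\ge2$ and every $S$, a truthful critical-price auction for $n=N$ bidders has ratio at most $1/\sqrt q$. For $S=1$ this is $1/\sqrt n$. Conversely, with public rates and no limit on running time, ratio $1/(2\sqrt n+1)$ is achievable for all $n\ge2$ and all $q$, $S$ and demands.
\end{theorem}

\pf
Let $\beta=1/\sqrt q$. Take $N$ unit-demand UEs with rate $1$ on sub-band $1$ and rate $\beta$ elsewhere. Suppose the ratio is $\alpha>\beta$, and fix $\eta>0$. Draw the bids independently and uniformly from $N+1$ points of $[1,1+\eta]$. Each bid equals its critical price with probability at most $1/(N+1)$. So there is a profile in which none does.

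Let $i$ win in this profile, and let $v'>v_i$. Both bids exceed $v_i^*$ and pay the same unit price. They must bring the same throughput $\tau_i$, or else one type would imitate the other. Letting $v'\to\infty$ shows that $\tau_i\ge\alpha>\beta$. Thus all winners are in sub-band $1$, and the welfare is at most $(1+\eta)S$. But $\OPT\ge S(1+(q-1)\beta)\ge S\sqrt q$. Letting $\eta\to0$ gives $\alpha\le\beta$, a contradiction.

For the converse, let $\beta=1/\sqrt n$. Let $t_i$ be the largest throughput that $i$ can get when served alone, and ignore bidders with $t_i=0$. Put $b_i=v_it_i$ and $b(X)=\sum_{i\in X}b_i$. Before seeing the bids, fix the following options.
\begin{itemize}
\item For each set $X$ that can be served with $\tau_i\ge\beta t_i$ for all $i\in X$, one such allocation with winner set $X$. Its cost is $b(\mathcal B\setminus X)$.
\item For each $i$, serving $i$ alone at throughput $t_i$. Its cost is $(1-\beta)b(\mathcal B\setminus\{i\})$.
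\end{itemize}
Choose the cheapest option, breaking ties in a fixed order. When a winner raises its bid, the cost of the chosen option is unchanged and no cost falls. So the same option is chosen, and critical prices are truthful.

Let $X^*$ maximize $b(X)$ among options of the first kind. The bidders with $\tau_i\ge\beta t_i$ in an optimal allocation form such a set, so $\OPT\le b(X^*)+\beta b(\mathcal B)$. If an option of the first kind is chosen, comparing costs gives $b(X^*)\ge\beta b(\mathcal B)$. The welfare is then at least $\beta b(X^*)\ge\beta\OPT/2$. Otherwise the welfare is $b_{\max}=\max_ib_i$, and comparing costs gives $b(X^*)\le\beta b(\mathcal B)+b_{\max}$. Then $\OPT\le(2\beta n+1)b_{\max}$. \qed

\section{A Truthful CQI-Monotone Auction for Extended HetNet}
\label{sec:auction}

Each bidder will face a vector of RB prices that does not depend on its own report. These prices only decide which bundles it may take, and they are not its payment. We first find a good distribution of prices, indexed by a seed. We then assign the seeds deterministically.

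Fix $q$, $m$ and $\epsilon=1/M$ for an integer $M\ge10$, and let $\rho=1-1/e$. Let $\mathcal A$ be the set of bundles with $1\le|a|\le m$, and let $D=|\mathcal A|$. We use the following constants, none of which depends on $N$ or $n$:
\begin{gather*}
K=2Dqm,\quad \xi=\frac{\epsilon}{qK(K^2+10)},\quad T=\Big\lceil\frac5{\epsilon\xi}\Big\rceil,\\
\gamma=\frac{\epsilon}{10MK^2},\qquad J=\Big\lceil\frac{(1+qT)(D+1)}{\gamma}\Big\rceil.
\end{gather*}
Throughout, $S\ge m$.

\subsection{Eligible Bundles}

Put $w_i(a)=v_i\,\bm c_i\cdot a$ if $|a|=r_i$, and $w_i(a)=0$ otherwise. Let $w_{-i}$ be the profile $w$ with $w_i$ replaced by zero. The {\em ranking} orders all pairs $(i,a)\in\mathcal B\times\mathcal A$ by decreasing $w_i(a)$, with ties broken in a fixed order.

A pair $(i,a)$ is {\em eligible} if $w_i(a)>0$ and it is among the first $N$ pairs with bundle $a$. Let $E_i$ be the set of bundles eligible for $i$. Bidder $i$ is {\em active} if $E_i\ne\emptyset$. The set $A(w)$ of active bidders has size at most $DN$.

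Let $V=V(w)$ be the total value of all eligible pairs. Let $W^*$ be the largest welfare of an assignment that uses only eligible pairs and has loads at most $S$, ignoring the relay reserve.

\begin{lemma}
\label{lem:bench}
$\OPT\le W^*$ and $V\le KW^*$.
\end{lemma}

\pf
Ignore the reserve, which can only raise the optimum. Among optimal assignments without zero-value winners, take one whose pairs have the smallest sum of positions in the ranking. Suppose it uses an ineligible pair $(i,a)$. Then at least $N$ bidders precede $i$ on bundle $a$. There are at most $N$ winners including $i$, so one of those bidders is a loser. Giving it $a$ in place of $i$ does not lower the welfare and lowers the sum, a contradiction.

For each $a$, the first $\lfloor S/m\rfloor\ge N/(2qm)$ eligible bidders, or all if there are fewer, can receive $a$ together. So the eligible pairs with bundle $a$ are worth at most $2qmW^*$. Sum over $a$. \qed

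Given prices $p\in\mathbb R^q_{\ge0}$, a bundle $a$ is {\em admissible} for $i$ if $a\in E_i$ and $w_i(a)\ge p\cdot a$. The {\em choice} of $i$ at $p$ is its admissible bundle that comes first in the ranking, or the empty bundle if it has none.

\subsection{Prices}

Let $\theta_l=1-(1-\epsilon)^l$. For $y\in\mathbb R^q_{\ge0}$, let all bidders choose at the prices $y/\theta_l$, with $l$ uniform in $\{1,\dots,M\}$. Write $W(y)$ for the expected welfare and $\ell(y)$ for the vector of expected loads.

\begin{lemma}
\label{lem:shade}
For every $y\ge0$,
\[
W(y)-y\cdot\ell(y)\ge\max\{0,\ (\rho-\epsilon)W^*-S\|y\|_1\}.
\]
\end{lemma}

\pf
A choice $a$ at $y/\theta_l$ satisfies $y\cdot a\le\theta_lw_i(a)$. So its surplus $w_i(a)-y\cdot a$ is at least $(1-\theta_l)w_i(a)\ge0$.

Suppose that $i$ receives $a^*$ in the assignment defining $W^*$, and let $\sigma=y\cdot a^*/w_i(a^*)$. We claim that its expected surplus is at least $(\rho-\epsilon-\sigma)w_i(a^*)$. This is trivial if $\sigma>\rho$. Otherwise, since $\theta_M\ge\rho$, there is a least $l_0\in\{1,\dots,M\}$ with $\theta_{l_0}\ge\sigma$, and $\theta_{l_0}\le\sigma+\epsilon$. For $l\ge l_0$ the bundle $a^*$ is admissible, so the surplus is at least $(1-\theta_l)w_i(a^*)$. As $\epsilon(1-\theta_l)=\theta_{l+1}-\theta_l$, we have
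\[
\frac1M\sum_{l=l_0}^M(1-\theta_l)=\theta_{M+1}-\theta_{l_0}\ge\rho-\epsilon-\sigma .
\]
This proves the claim. Sum it over the bidders, and use that the bundles $a^*$ have loads at most $S$. \qed

A {\em seed} $\omega$ consists of offsets $j_0$ and $j_{t,s}$ ($1\le t\le T$, $1\le s\le q$) in $\{0,\dots,J-1\}$, a round $t^*\in\{1,\dots,T\}$, and an index $l\in\{1,\dots,M\}$. The set $\Omega$ of seeds has constant size. Algorithm~\ref{alg:price} raises the prices of overloaded sub-bands. It rounds everything that it reads from the profile to a grid selected by the seed.

\begin{algorithm}[!htp]
\caption{The Price Vector $p(\omega,w)$}\label{alg:price}
\begin{algorithmic}[1]
\State {\bf if} $V(w)=0$ {\bf then return} $0$;
\State $Z=\min\{z\ge V/S: z=(1+j_0/J)2^k,\ k\in\mathbb Z\}$;
\State $y^1=0$;
\For{$t=1,\dots,T$ and $s=1,\dots,q$}
\State $x^t_s=\ell_s(y^t)/S-(1-3\epsilon)$;
\State $g^t_s=\min\{g\ge x^t_s: g\in\xi(\mathbb Z+j_{t,s}/J)\}$;
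\State $y^{t+1}_s=\max\{0,\ y^t_s+\xi Zg^t_s\}$;
\EndFor
\State {\bf return} $y^{t^*}/\theta_l$;
\end{algorithmic}
\end{algorithm}

The next lemma is proved in Appendix~\ref{app:prices}.

\begin{lemma}
\label{lem:prices}
Every coordinate of $p(\omega,w)$ is at most $10MV/S$. If all bidders choose at $p(\omega,w)$ for a uniform seed $\omega$, then each expected load is at most $(1-2\epsilon)S$, and the expected welfare is at least $(\rho-4\epsilon)W^*$.
\end{lemma}

Let $H=10MmV/S$. An active bidder is {\em heavy} if it has an eligible bundle worth more than $H$, and {\em light} otherwise. Since $V(w_{-i})\le V(w)$, no bundle costs more than $H$ at $p(\omega,w)$ or at $p(\omega,w_{-i})$. So at all these prices a heavy bidder makes the same choice, namely its first eligible bundle. Light bidders rarely affect the prices, as Appendix~\ref{app:stable} shows.

\begin{lemma}
\label{lem:stable}
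Call a seed {\em good} for $w$ if $p(\omega,w_{-i})=p(\omega,w)$ for every light bidder $i$. If $S\ge40MmDJ$ and $S>2(D+1)mJ/\xi$, then at most a $\gamma/(D+1)$ fraction of the seeds are not good.
\end{lemma}

\subsection{Seeds Without Randomness}

We divide bidders into blocks of constant size $L$, and use only the ranking within a block. A {\em pattern} is a linear order $\pi$ on $\{1,\dots,L\}\times\mathcal A$. Deleting the $D$ pairs of member $i$ leaves an order $\pi_{-i}$.

Given a list of $2D+2$ prefixes of $\pi$, the {\em signature} of $i$ records the relative order of its own pairs, and which of them lie in which prefixes. A set $U\subseteq\{1,\dots,L\}$ is {\em simple} for $\pi$ if, for some such list, membership in $U$ depends only on the signature.

\begin{lemma}
\label{lem:table}
For every $\eta>0$ there are an integer $L$ and a table $h(i,\pi_{-i})\in\Omega$ such that, for every pattern $\pi$, every set $U$ that is simple for $\pi$, and every $\omega\in\Omega$,
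\[
\Big|\,\big|\{i\in U:h(i,\pi_{-i})=\omega\}\big|-\frac{|U|}{|\Omega|}\Big|\le\eta L.
\]
\end{lemma}

\pf
Fill the table independently and uniformly. Let $F_\pi$ be the event that the inequality fails for $\pi$ and some $U$ and $\omega$.

There are at most $(LD+1)^{2D+2}$ lists of prefixes, and at most $D!\,2^{D(2D+2)}$ signatures. So the number of pairs $(U,\omega)$ is at most $\kappa(LD+1)^{2D+2}$, where $\kappa$ does not depend on $L$. The $L$ entries $h(i,\pi_{-i})$ are independent. By Hoeffding's inequality,
\[
\Pr[F_\pi]\le P:=2\kappa(LD+1)^{2D+2}e^{-2\eta^2L}.
\]
The event $F_\pi$ depends only on these $L$ entries. Each entry is used by at most $(LD)^D$ patterns, since such a pattern is determined by the positions of the $D$ missing pairs. So $F_\pi$ is mutually independent of all but at most $d=L(LD)^D$ other events.

The Lov\'asz Local Lemma \cite{as} states that if $eP(d+1)\le1$, then with positive probability none of the events occurs. This condition holds for large $L$. \qed

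We apply the lemma with $\eta=\gamma/(2^{D+2}D|\Omega|)$. The table has constant size and can be found once by exhaustive search. Algorithm~\ref{alg:alloc} is the resulting allocation rule.

\begin{algorithm}[!htp]
\caption{The Allocation Rule}\label{alg:alloc}
\begin{algorithmic}[1]
\For{$i\in\mathcal B$}
\State List $A(w_{-i})\cup\{i\}$ in order of index;
\State Cut the list into consecutive blocks of size $L$;
\If{$i$ lies in a complete block}
\State $i'=$ the position of $i$ in its block;
\State $\pi'=$ the ranking of the other members' pairs;
\State $\omega_i=h(i',\pi')$;
\Else
\State $\omega_i=$ a fixed default seed;
\EndIf
\State Give $i$ its choice, in $w$, at prices $p(\omega_i,w_{-i})$;
\EndFor
\State Reserve the unallocated RBs for the relays;
\end{algorithmic}
\end{algorithm}

Different bidders may see different lists, and hence different blocks. The next lemma shows that this does little harm. For prices $p$, a bundle $a$ and $z\ge0$, let $U(p,a,z)$ be the set of light bidders $i$ that choose $a$ at $p$ and have $w_i(a)>z$.

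\begin{lemma}
\label{lem:spread}
Let $N\ge2^{D+1}L|\Omega|/\gamma$. If $U=A(w)$ or $U=U(p,a,z)$, then for every $\omega\in\Omega$,
\[
\Big|\,\big|\{i\in U:\omega_i=\omega\}\big|-\frac{|U|}{|\Omega|}\Big|\le\frac{\gamma N}{|\Omega|}.
\]
\end{lemma}

\pf
Let $u_a$ be the bidder in the $(N+1)$st pair with bundle $a$, if that pair exists and has positive value. Passing from $w$ to $w_{-i}$ leaves the eligible bidders of each $a\notin E_i$ unchanged. For $a\in E_i$, it removes $i$ and adds $u_a$, if there is one. So the list of an active bidder $i$ is
\[
A(w)\cup\{u_a:a\in E_i\}.
\]
It depends on $i$ only through $E_i$, and has at most $2DN$ members.

Fix a nonempty $E\subseteq\mathcal A$, and consider a complete block of the list that belongs to $E$. Its members $i$ with $i\in U$ and $E_i=E$ form a simple set. Indeed, $D$ prefixes of the ranking decide eligibility, one for each bundle. Another $D$ decide the tests $w_i(a')\ge p\cdot a'$. Two more decide which values exceed $z$ and $H$. Together with the order of a bidder's own pairs, these determine $E_i$, the bidder's choice, and its membership in $U$.

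By Lemma~\ref{lem:table}, each complete block contributes an error of at most $\eta L$. The incomplete block contributes at most $L$. Summing over blocks and over $E$ bounds the total error by $2^D(2\eta DN+L)\le\gamma N/|\Omega|$. \qed

\begin{theorem}
\label{thm:ratio}
There is an $N_0=N_0(q,m,\epsilon)$ such that, for $N\ge N_0$ and any number of bidders, Algorithm~\ref{alg:alloc} returns a feasible allocation of welfare at least $(1-1/e-5\epsilon)\OPT$ on every input.
\end{theorem}

\pf
Choose $N_0$ so that Lemmas~\ref{lem:stable} and~\ref{lem:spread} apply and $\epsilon S\ge m$. If $V=0$, nobody is served and $\OPT=0$. So assume $V>0$.

We compare the output with the experiment of Lemma~\ref{lem:prices}. Inactive and heavy bidders receive the same bundles in both. Write $p_\omega=p(\omega,w)$. For the light bidders, define
\begin{align*}
\bar f(a,z)&=\frac1{|\Omega|}\sum_\omega|U(p_\omega,a,z)|,\\
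f'(a,z)&=\sum_\omega\big|\{i\in U(p_\omega,a,z):\omega_i=\omega\}\big|.
\end{align*}
Let $f(a,z)$ count the light bidders that actually receive $a$ and have $w_i(a)>z$.

Lemma~\ref{lem:spread} gives $|f'-\bar f|\le\gamma N$. A light bidder with a good seed contributes equally to $f$ and $f'$. By Lemma~\ref{lem:spread} with $U=A(w)$, each seed is held by at most $(D+1)N/|\Omega|$ active bidders. By Lemma~\ref{lem:stable}, at most $\gamma N$ active bidders hold a seed that is not good. Therefore
\[
|f(a,z)-\bar f(a,z)|\le2\gamma N\qquad\text{for all }a,z.
\]

The light bidders put a load of $\sum_aa_sf(a,0)$ on sub-band $s$. This differs from their expected load in the experiment by at most $2\gamma NDm=\gamma KS\le\epsilon S$. So every load is at most $(1-\epsilon)S$. At least $m$ RBs remain for the reserve, and the allocation is feasible.

The light bidders have welfare $\sum_a\int_0^Hf(a,z)\,dz$. By Lemma~\ref{lem:bench}, this differs from their expected welfare in the experiment by at most
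\[
2\gamma NDH=10\gamma MKV\le10\gamma MK^2W^*=\epsilon W^*.
\]
The total welfare is thus at least $(\rho-5\epsilon)W^*\ge(\rho-5\epsilon)\OPT$. \qed

This proof does not use that $w_i$ is additive. It applies to any non-negative values on bundles of size at most $m$.

\subsection{Payments}

Fix the other reports, and write $\tau_i(v,\bm c)$ for the throughput of $i$ under Algorithm~\ref{alg:alloc}. We charge Myerson's payment \cite{myerson}:
\begin{equation}
\label{eq:pay}
\Pi_i=v_i\tau_i(v_i,\bm c_i)-\int_0^{v_i}\tau_i(u,\bm c_i)\,du .
\end{equation}

\begin{theorem}
\label{thm:auction}
For $N\ge N_0$, Algorithm~\ref{alg:alloc} with payments (\ref{eq:pay}) is deterministic, CQI-monotone, truthful and individually rational. No bidder gains by changing its bid and understating its rates together. For fixed $q$, $m$ and $\epsilon$, the auction runs in polynomial time.
\end{theorem}

\pf
The seed and the prices of bidder $i$ depend only on $w_{-i}$. Raising $v_i$ or $\bm c_i$ lowers no value $w_i(a)$, so an admissible bundle stays admissible. The choice maximizes throughput among admissible bundles. Hence $\tau_i$ is non-decreasing in both arguments.

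Let the true type be $(v,\bm c)$, and let the report be $(v',\bm c')$ with $\bm c'\le\bm c$. The utility is
\begin{align*}
&(v-v')\tau_i(v',\bm c')+\int_0^{v'}\tau_i(u,\bm c')\,du\\
&\qquad\le\int_0^v\tau_i(u,\bm c')\,du\le\int_0^v\tau_i(u,\bm c)\,du .
\end{align*}
The last expression is the truthful utility, and it is non-negative.

Each bidder's prices take one sort and a constant number of passes over the profile. Let $p$ be these prices, and let $z_a$ be the $N$th highest value of the other bidders for $a$, or $0$ if there is none. A bundle with $|a|=r_i$ and $\bm c_i\cdot a>0$ becomes admissible when the bid passes $\max\{p\cdot a,z_a\}/(\bm c_i\cdot a)$. So the integrand in (\ref{eq:pay}) has at most $D$ explicit steps, and the payment is computed exactly. \qed

\section{Evaluation}
\label{sec:eval}

The figures below come from the theorems, in the limit $N\to\infty$ with $m$ fixed. We ran no simulations.

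\noindent{\bf Arbitrary Rates.}
For every $q$, the best ratio of a deterministic CQI-monotone auction lies between
\[
1-\frac1e\qquad\text{and}\qquad 1-\max_k\frac kq\sum_{s=k+1}^q\frac1s .
\]
The two ends meet as $q\to\infty$. For $q=13$, taking $k=5$ already confines the ratio to $[0.632,0.656]$. The greedy rule of \cite{zlw} guarantees at most $1/m$, and a truthful critical-price auction at most $1/\sqrt{13}<0.278$.

\noindent{\bf LTE Rates.}
The bound $1-1/e$ uses many nearly equal rates, but a substantial loss remains with the standard table. Its three highest spectral efficiencies are $4.5234$, $5.1152$ and $5.5547$ \cite{3gpp}. With $q=3$ and $k=1$, the limit of (\ref{eq:lower}) is below $0.752$. So the $95\%$ observed in \cite{zlw} cannot be made a guarantee by any deterministic CQI-monotone rule.

\section{Conclusion}
\label{sec:conclusion}

For bounded demands, arbitrary rates and many wide sub-bands, deterministic schedulers under which understating CQI never raises throughput can guarantee a $1-1/e$ fraction of the optimal welfare in the limit, and no more. A lottery over such schedulers does no better. Polynomial running time and truthful bidding cost nothing further, once critical prices are replaced.

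The threshold $N_0$ in our proof is far beyond the size of a real cell, so the auction establishes what is possible and is not a practical scheduler. Some condition on the width of the sub-bands is necessary, in view of the bound of $1/2$ for $S=1$ \cite{dg}. We have not determined the smallest sufficient width, or the exact ratio for a fixed rate table. Theorem~\ref{thm:lower} does not cover rules that are monotone only in expectation, or base stations that deliberately transmit below the reported rate.

\appendices

\section{Proof of Lemma \ref{lem:prices}}
\label{app:prices}

\pf
The case $V=0$ is trivial. Otherwise fix the offsets, and note that $V/S\le Z\le2V/S$. At most $DN$ bidders are active, so $-1\le x_s^t\le Dqm$. Also $x_s^t\le g_s^t\le x_s^t+\xi$, and hence $|g_s^t|\le K$.

{\em Prices.} Lemma~\ref{lem:shade} gives $y\cdot\ell(y)\le W(y)\le V$. If $y_s^t\ge4Z$, then $\ell_s(y^t)\le S/4$, so $g_s^t<0$ and the price does not rise. Any step raises it by at most $\xi ZK\le Z$. By induction, $y_s^t\le5Z$ for all $t\le T+1$. Since $\theta_l\ge1/M$, each returned price is at most $10MV/S$.

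{\em Loads.} We have $y_s^{t+1}\ge y_s^t+\xi Zg_s^t$. Therefore
\[
\frac1T\sum_tx_s^t\le\frac1T\sum_tg_s^t\le\frac{y_s^{T+1}}{\xi ZT}\le\frac5{\xi T}\le\epsilon .
\]
So the average of $\ell_s(y^t)$ over $t$ is at most $(1-2\epsilon)S$.

{\em Welfare.} The update satisfies
\[
\|y^{t+1}\|_2^2\le\|y^t\|_2^2+2\xi Z\,y^t\cdot g^t+\xi^2Z^2qK^2 .
\]
Summing from $y^1=0$ shows that the average of $y^t\cdot g^t$ is at least $-\xi ZqK^2/2$. Moreover, $y^t\cdot x^t\ge y^t\cdot g^t-5\xi Zq$. Using $SZ\le2V\le2KW^*$, we obtain
\[
\frac ST\sum_ty^t\cdot x^t\ge-\xi qK(K^2+10)W^*=-\epsilon W^* .
\]
The maximum in Lemma~\ref{lem:shade} is at least $1-3\epsilon$ times its second term. Rearranging gives
\[
W(y^t)\ge(1-3\epsilon)(\rho-\epsilon)W^*+S\,y^t\cdot x^t .
\]
Since $3\rho<2$, the average of $W(y^t)$ is at least $(\rho-4\epsilon)W^*$. These bounds hold for every choice of offsets, and hence for a uniform seed. \qed

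\section{Proof of Lemma \ref{lem:stable}}
\label{app:stable}

\pf
We may assume $V>0$, since otherwise no bidder is light. Removing a light bidder lowers $V$ by at most $DH\le V/(4J)$. So $V(w)/S$, and $V(w_{-i})/S$ for every light $i$, lie in
\[
I_0=\big[(1-\tfrac1{4J})V/S,\ V/S\big].
\]
The $J$ grids $\{(1+j/J)2^k:k\in\mathbb Z\}$ are disjoint. Consecutive points of their union have ratio at least $1+1/(2J)$. Hence at most one of these grids meets $I_0$.

At fixed prices, passing from $w$ to $w_{-i}$ can change only the choices of $i$ and of the at most $D$ bidders that gain an eligible bundle. So it changes $\ell_s(y)/S$ by at most $(D+1)m/S$. Let $I_{t,s}$ be the closed interval of this radius around the value $x_s^t$ computed on $w$. Its length is below $\xi/J$, so it meets at most one of the $J$ grids $\xi(\mathbb Z+j/J)$. The interval is determined by $j_0$ and the offsets of earlier rounds, and is thus independent of $j_{t,s}$.

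By a union bound, the probability that some selected grid meets its interval is at most $(1+qT)/J\le\gamma/(D+1)$. Suppose none does. Then each rounding is constant on its interval. For every light $i$, the runs on $w$ and $w_{-i}$ compute the same $Z$ and, by induction on $t$, the same $g^t$ and $y^{t+1}$. So the seed is good. \qed

\end{document}
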